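\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\D{\,\mathrm{d}}
\newcommand\hm{h_{\min}}
\newcommand\Yo{Y_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Shelves and trenches: the exact gain from topography in a model of optically deep raceway ponds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much can be gained by shaping the bottom of a raceway pond? We study this question in the model of Bernard, Lu, Sainte-Marie and Salomon, which couples a steady Saint--Venant flow with the reduced Han model. The regime is periodic, there is no mixing device, the water column is not discretized, and neither depth nor slope is bounded above. We compute the supremum of the growth rate at fixed volume, and of the areal productivity at variable volume, in two situations. The first is that of their parameter values, at the compensation optical depth. The second is that of arbitrary Han parameters and a large enough optical depth; at fixed volume, the least allowed depth must then be a small enough fraction of the mean depth. Each supremum is the maximum of an elementary function of one variable. Unless the constraints force a flat bottom, it is not attained, and it is approached by a level shelf cut by narrow dark trenches. In the first situation, for subcritical flows of mean depth at least 9~cm, the best possible gain over a flat pond with the same volume and biomass lies between $7.2\%$ and $7.3\%$. At variable volume, the best subcritical flat pond is beaten by more than $3.6\%$. As respiration tends to zero, the optimal gain factor tends to an explicit constant, which grows logarithmically with the light intensity.
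\end{abstract}

\paragraph{Keywords:}
periodic optimal control, global optimality, microalgae, Han model, Saint--Venant system, raceway pond, shape optimization

\section{Introduction}

Microalgae grown outdoors receive too much light near the surface and too little at depth. In a raceway pond with a laminar flow, each cell keeps its rank in the water column, so that the upper cells stay photoinhibited while the lower ones hardly grow. An uneven bottom makes the light vary along each trajectory, and one may hope to turn this variation to profit.

Bernard, Lu, Sainte-Marie and Salomon~\cite{BLSS} formulated this question as two periodic optimal control problems. In the first, the volume is fixed and the average growth rate is maximized. They proved that the flat bottom satisfies the first-order conditions. From computations in which $1\%$ of the light reaches the bottom, they conjectured that it is the global maximizer. In the second problem, the volume is free, the biomass is tied to it by the compensation condition, and the areal productivity is maximized. They proved that no flat bottom is then critical. Their algorithm lowers the depth until the subcritical constraint stops it, and the optimal value remained undetermined.

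The gains from topography reported so far are small. They are below $0.5\%$ in~\cite{BLSS}, and require a paddle wheel or a non-periodic state. In the examples detailed in~\cite{BLS}, where a mixing device is optimized as well, the topography contributes less than $0.7\%$. For flat reactors, the supremum of the productivity was found in~\cite{BL}.

Here we solve the variable volume problem, with a continuous water column, for the parameter values of~\cite{BLSS}. We also solve the fixed volume problem at the same optical depth (Theorem~\ref{thm:ref}). For arbitrary Han parameters, we solve both problems when the optical depth is large and, at fixed volume, the least allowed depth is small compared with the mean depth (Theorems~\ref{thm:P1} and~\ref{thm:P2}). In all these cases the flat bottom is not optimal, as soon as any other is allowed. The optimal strategy spreads part of the water over a level shelf and stores the rest in narrow trenches, where the photosystems are repaired in the dark. Over all light intensities and respiration rates, the gain factor is unbounded. These ponds are optically deeper than the one with $1\%$ of bottom light, about which we make no claim.

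The benefit of a dark phase is well known. It is exploited in rotating biofilms~\cite{Lamare}, two-level light signals are analyzed for the Han model in~\cite{FLB}, and our design resembles a thin-layer cascade with its tank (see, e.g.,~\cite{CQ}). The main work lies in proving that no other topography does better, although a single control acts on a continuum of layers. We attach to each layer a logarithmic storage function, in the sense of~\cite{Willems}. This is in the spirit of Katriel's treatment~\cite{Katriel} of a periodically forced scalar bilinear equation, which rests on a quadratic identity. The problem is thereby reduced to locating the maximum of one function of the depth. We do so by a weighted $L^2$ estimate and a sign-change argument of the kind used in total positivity~\cite{Karlin}.

Section~\ref{sec:model} recalls the model and the two problems. Section~\ref{sec:opti} contains the construction, the matching upper bound and the results for general parameters. Section~\ref{sec:ref} treats the parameter values of~\cite{BLSS}, two elementary estimates being postponed to the appendices. We end with the limitations of the results and some open questions.

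\section{Hydrodynamic and biological models}\label{sec:model}

The model in this section is that of~\cite{BLSS}, written in dimensionless form.

\subsection{Flow and trajectories}

The pond has length $L$ and discharge $Q_0>0$. In a steady Saint--Venant flow, the water depth $h$ determines the bottom through $z_b=\mathrm{const}-h-Q_0^2/(2gh^2)$, so $h$ serves as the control. Given $\hm\ge0$, we call $h\in L^\infty(0,L)$ \emph{admissible} if $h>0$ and $h\ge\hm$. The choice $\hm=0$ gives the problems as stated in~\cite{BLSS}. The choice $\hm=h_c:=(Q_0^2/g)^{1/3}$ gives the subcritical constraint used in the computations there.

A cell travels at speed $Q_0/h$ and stays at distance $sh(x)$ from the surface, for a constant $s\in(0,1)$. Let $\varepsilon$ be the extinction coefficient, $I_s$ the surface light intensity and $h_0$ the mean of $h$. The local and mean optical depths are
\[
y(x):=\varepsilon h(x),\qquad Y:=\varepsilon h_0,
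\]
and the layer $s$ receives a fraction $e^{-sy(x)}$ of the surface light.

\subsection{Photosystem dynamics}

The Han model~\cite{Han} involves the specific absorption $\sigma$, the turnover time $\tau$, the damage and repair constants $k_d$ and $k_r$, the yield $k$ and the respiration rate $R$. Set
\[
u_0:=\tau\sigma I_s,\qquad \kappa:=\frac{k_d}{\tau k_r},\qquad \rho:=\frac{R\tau}{k}.
\]
At optical depth $z\ge0$, the scaled light, photosynthesis rate and damage rate are
\[
u(z):=u_0e^{-z},\qquad f:=\frac{u}{1+u},\qquad b:=\kappa uf .
\]
We measure time by $\mathrm{d}t=k_rh\D x/Q_0$, so that the time average over a lap is $\langle\phi\rangle=\frac1{LY}\int_0^L\phi\,y\D x$. In the reduced Han model, the inhibited fraction $C_s$ of layer $s$ is the unique lap-periodic solution of
\begin{equation}\label{eq:C}
\dot C_s=b(sy)(1-C_s)-C_s .
\end{equation}
Since $h$ is bounded, $C_s$ stays in a compact subset of $(0,1)$. Averaging $\dot C_s$ and $\dot C_s/C_s$ gives
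\begin{equation}\label{eq:moments}
\big\langle b(sy)(1-C_s)\big\rangle=\langle C_s\rangle,\qquad
\Big\langle b(sy)\frac{1-C_s}{C_s}\Big\rangle=1 .
\end{equation}

\subsection{Objective functions}

The average net growth rate is
\[
\bar\mu=\frac{k}{\tau Y}\big(P(h)-\rho Y\big),\qquad
P(h):=Y\int_0^1\big\langle f(sy)(1-C_s)\big\rangle\D s .
\]
We call $P$ the gross production. For given $h_0\ge\hm$ and $Y$, the constant volume problem is
\begin{equation}\label{eq:P1}
\text{maximize } P(h)\text{ over admissible } h\text{ of mean } h_0.\tag{P1}
\end{equation}

When the volume varies, $\varepsilon=\varepsilon_0X+\varepsilon_1$, where $X>0$ is the biomass concentration and $\varepsilon_0,\varepsilon_1>0$. The compensation condition adjusts $X$ so that $Y=\Yo$, the larger root of $f/(1+b)=\rho$. The areal productivity $\bar\mu Xh_0$ then equals $\frac{k}{\tau\varepsilon_0}\Pi(h)$, where
\[
\Pi(h):=\Big(1-\frac{\varepsilon_1h_0}{Y}\Big)\big(P(h)-\rho Y\big),\qquad Y=\Yo .
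\]
The variable volume problem is
\begin{equation}\label{eq:P2}
\text{maximize } \Pi(h)\text{ over admissible } h\text{ with } h_0<\Yo/\varepsilon_1.\tag{P2}
\end{equation}
In~\cite{BLSS}, the integral in $s$ is replaced by a midpoint rule before optimizing. We keep the integral, and return to the discretization in Remark~\ref{rem:Nz}.

\section{Optimization problem}\label{sec:opti}

Let $\theta\in(0,1]$. It will be the fraction of the volume lying on the shelf, which is also the fraction of time that a cell spends there. We write
\[
\ell:=\theta Y,\qquad c:=\theta\kappa,\qquad p(u):=1+u+cu^2,\qquad b_\theta:=\theta b,
\]
and introduce three functions of $z$, whose dependence on $\theta$ is left implicit:
\[
\bar C:=\frac{b_\theta}{1+b_\theta},\qquad
m:=f(1-\bar C)=\frac{u}{p(u)},\qquad
\psi:=\frac{\sqrt{fb_\theta}}{1+b_\theta}.
\]
The functions $f$ and $m$ are log-concave, because their reciprocals are sums of exponentials. From $f'=-(1-f)f$ and $b'=-(2-f)b$, we get
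\begin{equation}\label{eq:psi}
\psi'=-\frac{\chi\,\psi}{2(1+b_\theta)},\qquad \chi:=3-2f-b_\theta .
\end{equation}
All the optimal values will be expressed through the elementary function
\begin{equation}\label{eq:F}
F(\theta):=\int_0^\ell m\D z=\int_{u_0e^{-\theta Y}}^{u_0}\frac{\mathrm{d}u}{1+u+\theta\kappa u^2}.
\end{equation}
The flat bottom gives $P=F(1)$. Moreover $F\le\int_0^\infty f=\ln(1+u_0)$, and
\begin{equation}\label{eq:Fprime}
\theta F'(\theta)=\ell m(\ell)-K,\qquad K:=\int_0^\ell\psi^2\D z .
\end{equation}

\subsection{Shelf and trench topographies}

Let $\theta<1$, $0<a<1-\theta$ and $n\ge1$. Consider an $L/n$-periodic depth $h$ of mean $h_0$ with the following shape. In each period, $h=h_1:=\theta h_0/(1-a)$ on an interval of length $(1-a)L/n$, the \emph{shelf}, and $h\ge h_1$ on the rest, the \emph{trench}. The profile of the trench is arbitrary. Since $h_1<h_0$, smooth depths of this kind exist. They are admissible if $\theta h_0\ge\hm$.

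\begin{lemma}\label{lem:lower}
Let $t_2:=(1-\theta)k_rh_0L/(nQ_0)$. Every depth of the above form satisfies
\[
P(h)\ge(1-a)\Big(F(\theta)-\frac{t_2^2}{12}\big(\ln(1+u_0)-F(\theta)\big)\Big).
\]
The right-hand side tends to $F(\theta)$ as $a\to0$ and $n\to\infty$.
\end{lemma}

\begin{proof}
A cell crosses a trench in time $t_2$ and a shelf in time $t_1=\theta t_2/(1-\theta)$. Fix $s$, and let $f_1,b_1,\bar C_1$ be the values of $f,b,\bar C$ at $z=s\ell/(1-a)$. Let $C^0$ be the periodic solution of~\eqref{eq:C} when $b(sy)$ is replaced by $0$ in the trenches. By comparison, $C_s\ge C^0$. Since $f/b=1/(\kappa u)$ increases with depth, the first identity in~\eqref{eq:moments} gives
\[
\langle f(sy)(1-C_s)\rangle\ge\frac{f_1}{b_1}\langle C_s\rangle\ge\frac{f_1}{b_1}\langle C^0\rangle=\theta f_1S,
\]
where $S$ is the mean of $1-C^0$ over a shelf.

Put $T:=(1+b_1)t_1$, and let $\Delta$ be the rise of $C^0$ across a shelf. Integrating the equation over the shelf gives $S=1/(1+b_1)+\Delta/T$. Solving it on both intervals, and using $\coth x\le1/x+x/3$, we find
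\[
\Delta=\frac{2b_1/(1+b_1)}{\coth(T/2)+\coth(t_2/2)}
\ge\frac{b_1}{1+b_1}\,\frac{Tt_2}{T+t_2}\Big(1-\frac{Tt_2}{12}\Big)
=\bar C_1t_2\Big(1-\frac{Tt_2}{12}\Big).
\]
Hence $S\ge1-\bar C_1-\bar C_1t_2^2/12$. We integrate over $0<s<1-a$ and discard the other layers, whose contribution is nonnegative. This yields
\[
P\ge(1-a)\int_0^\ell\Big(m-\frac{t_2^2}{12}f\bar C\Big)\D z,
\]
and the claim follows from $f\bar C=f-m$.
\end{proof}

\subsection{An upper bound for all topographies}

For $z,\zeta\ge0$ and $r>0$, define
\[
q(z,\zeta):=\Big(\sqrt{f(z)}-\psi(\zeta)\sqrt{b_\theta(z)}\Big)_+^2
=f(z)\Big(1-\bar C(\zeta)e^{(\zeta-z)/2}\Big)_+^2,
\]
\[
\Psi(r):=\int_0^{r\ell}q(z,z/r)\D z .
\]
As $q\le f$, the function $\Psi$ extends continuously to $[0,\infty]$, with $\Psi(0)=0$ and $\Psi(\infty)=\int_0^\infty q(z,0)\D z$. As $q(z,z)=m-\psi^2$, we have $\Psi(1)=F(\theta)-K$.

\begin{lemma}\label{lem:upper}
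For every $\theta\in(0,1]$ and every admissible $h$ of mean $h_0$,
\[
P(h)\le F(\theta)-\frac1L\int_0^L\Big[\Psi(1)-\Psi\Big(\frac{h(x)}{\theta h_0}\Big)\Big]\D x .
\]
\end{lemma}

\begin{proof}
For $w\ge0$ and $0<C<1$, we have
\[
(1-C)\Big(f-\frac{wb}{C}\Big)\le\big(\sqrt f-\sqrt{wb}\big)_+^2 .
\]
Indeed, the left-hand side is nonpositive if $wb\ge f$. In all cases it equals $f+wb-fC-wb/C$, which is at most $f+wb-2\sqrt{wfb}$. We apply this in layer $s$ with $w=\theta\psi(s\ell)^2$, and average in time. The second identity in~\eqref{eq:moments} gives
\[
\langle f(sy)(1-C_s)\rangle\le\theta\psi(s\ell)^2+\langle q(sy,s\ell)\rangle .
\]
Multiplying by $Y$ and integrating in $s$, we obtain $P\le K+\frac1L\int_0^L\Psi(y/\ell)\D x$.
\end{proof}

The two lemmas match when $\Psi$ is maximal at $r=1$. To study this question, we set
\[
M(\lambda):=\int_0^\infty\big(1+b_\theta(\lambda z)\big)\,z^2\psi'(z)^2\D z,\qquad\lambda\ge0,
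\]
which is a decreasing function of $\lambda$.

\begin{lemma}\label{lem:quad}
For every $r>0$,
\[
\Psi(r)-\Psi(1)\le\int_\ell^{r\ell}m\D z-(r-1)K+E(r),\qquad
E(r):=\Big(\int_1^r\sqrt{M(\lambda)/\lambda}\D\lambda\Big)^2 .
\]
\end{lemma}

\begin{proof}
We drop the positive part in $q$ and use $\sqrt{fb_\theta}=(1+b_\theta)\psi$ and $f-(1+b_\theta)\psi^2=m$. This gives
\[
q(z,\zeta)\le m(z)-\psi(\zeta)^2+\big(1+b_\theta(z)\big)\big(\psi(\zeta)-\psi(z)\big)^2 .
\]
Take $\zeta=z/r$ and integrate over $(0,r\ell)$. The first two terms give $\int_0^{r\ell}m-rK$. For the third, write
\[
\psi(z)-\psi(z/r)=\int_1^rz\lambda^{-2}\psi'(z/\lambda)\D\lambda .
\]
The integrand has norm $\sqrt{M(\lambda)/\lambda}$ in $L^2\big((0,\infty),(1+b_\theta)\D z\big)$. By Minkowski's inequality, the third term contributes at most $E(r)$.
\end{proof}

When $F'(\theta)=0$ and $r=1-d<1$, this estimate reads
\begin{equation}\label{eq:shallow}
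\Psi(1-d)-\Psi(1)\le E(1-d)-K\int_0^d(\varphi-1),\qquad
\varphi(d):=\frac{m((1-d)\ell)}{m(\ell)} .
\end{equation}
The function $\varphi$ is log-concave and $\varphi(0)=1$. For large $r$, Lemma~\ref{lem:quad} is too weak, and we complete it by a sign-change argument. Let
\[
\Lambda:=-\ell\,\frac{m'(\ell)}{m(\ell)}=\ell\,\frac{1-cu(\ell)^2}{p(u(\ell))}.
\]

\begin{lemma}\label{lem:deep}
Assume that $F'(\theta)\le0$, $\Lambda\ge1$ and $4M(1)<(\Lambda+1)K$. Assume also that $b_\theta(0)\le1$ or that $\Psi(\infty)<\Psi(1)$. Then $\Psi(r)<\Psi(1)$ for $1<r\le\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: moderate depths.} On $[\ell,\infty)$, both $m$ and $q(\cdot,\ell)$ are log-concave. We have $q(\ell,\ell)\le m(\ell)\le K/\ell$ by~\eqref{eq:Fprime}. At $z=\ell$, we also have $-\partial_z\ln q(z,\ell)=(1-cu^2)/(1+u)\ge\Lambda/\ell$. Therefore
\begin{equation}\label{eq:tail}
\max\{m(z),q(z,\ell)\}\le\frac K\ell\,e^{-\Lambda(z/\ell-1)},\qquad z\ge\ell .
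\end{equation}
Write $r=(1+v)^2$ with $v>0$. Then $E(r)\le4M(1)v^2<(\Lambda+1)Kv^2$, and Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:moderate}
\Psi(r)-\Psi(1)<\frac K\Lambda\Big((1-\Lambda v)^2-e^{-\Lambda(r-1)}\Big).
\end{equation}
If $\Lambda v\le1$, then $(1-\Lambda v)^2\le e^{-2\Lambda v-\Lambda^2v^2}\le e^{-\Lambda(r-1)}$. This proves the claim for $1<r\le r_0:=(1+1/\Lambda)^2$.

Now let
\[
\widetilde\Psi(r):=\Psi(r)+\int_{r\ell}^\infty q(z,\ell)\D z .
\]
Then $\Psi\le\widetilde\Psi$ and $\widetilde\Psi(\infty)=\Psi(\infty)$. Moreover, \eqref{eq:tail} and~\eqref{eq:moderate} give $\widetilde\Psi(r_0)<\Psi(1)$.

\emph{Step 2: large depths.} For $r\ge1$ the positive part in $q$ is inactive. When we differentiate $\widetilde\Psi$, the boundary terms cancel, and the substitution $z=r\zeta$ gives
\[
\widetilde\Psi'(r)=2\int_0^\ell N(r,\zeta)\,\zeta\psi'(\zeta)\D\zeta,
\]
where
\[
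N:=\sqrt{f(r\zeta)b_\theta(r\zeta)}\,(1-\xi)>0,\qquad \xi:=\bar C(\zeta)e^{-(r-1)\zeta/2}.
\]
The function $\chi$ in~\eqref{eq:psi} increases to $3$. If $\chi(0)\ge0$, which is the case when $b_\theta(0)\le1$, then $\psi'\le0$. Thus $\widetilde\Psi$ is nonincreasing and the proof is complete.

Otherwise $\chi$ has a unique zero $\zeta_0>0$, and $\psi'$ has the sign of $\zeta_0-\zeta$. A direct computation shows that
\[
\partial_r\ln N=-\frac\zeta2\chi_r(\zeta),\qquad
\chi_r(\zeta):=3-2f(r\zeta)-\frac{\xi}{1-\xi}.
\]
The quantity $\chi_r(\zeta)$ increases with $r$ and with $\zeta$, and $\chi_1=\chi$. Hence $\nu(r):=\zeta_0\chi_r(\zeta_0)\ge0$. It follows that $\zeta\chi_r(\zeta)\le\nu(r)$ for $\zeta<\zeta_0$, and that $\zeta\chi_r(\zeta)\ge\nu(r)$ for $\zeta>\zeta_0$. Consequently,
\[
\widetilde\Psi''+\frac\nu2\widetilde\Psi'=\int_0^\ell N\,\zeta\psi'(\zeta)\big(\nu-\zeta\chi_r(\zeta)\big)\D\zeta\ge0 .
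\]
So $\widetilde\Psi'\exp(\frac12\int_1^r\nu)$ is nondecreasing, and $\widetilde\Psi'$ can change sign only from negative to positive. For $r\ge r_0$, we conclude that
\[
\Psi(r)\le\widetilde\Psi(r)\le\max\{\widetilde\Psi(r_0),\Psi(\infty)\}<\Psi(1).\qedhere
\]
\end{proof}

\subsection{Constant volume}

For $0<\theta^\star<\theta_0\le1$, consider the following property:
\begin{equation}\label{eq:H}
\begin{aligned}
&\Psi(r)<\Psi(1)\ \text{ for } 1<r\le\infty, &&\text{whenever }\theta^\star\le\theta\le\theta_0;\\
&\Psi(r)<\Psi(1)\ \text{ for } 0\le r<1, &&\text{when }\theta=\theta^\star.
\end{aligned}\tag{H}
\end{equation}

\begin{lemma}\label{lem:value}
Assume~\eqref{eq:H} and $\hm\le\theta_0h_0$. Let $\hat\theta:=\max\{\theta^\star,\hm/h_0\}$. Then the value of~\eqref{eq:P1} is
\begin{equation}\label{eq:valP1}
\sup P=F(\hat\theta)=\max_{\hm/h_0\le\theta\le1}F(\theta).
\end{equation}
If $\hat\theta<1$, there is no maximizer, and every maximizing sequence converges in measure to the constant $\hat\theta h_0$.
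\end{lemma}

\begin{proof}
Lemma~\ref{lem:lower} and the flat bottom show that $\sup P$ is at least the maximum in~\eqref{eq:valP1}. Apply Lemma~\ref{lem:upper} with $\theta=\hat\theta$. If $\hat\theta>\theta^\star$, only ratios $r=h/(\hat\theta h_0)\ge1$ occur. In either case, \eqref{eq:H} shows that the integrand is nonnegative, so $P\le F(\hat\theta)$.

By continuity of $\Psi$ on $[0,\infty]$, the integrand is bounded below by a positive constant when $r$ is outside any given neighborhood of $1$. This gives the convergence in measure. A maximizer would equal $\hat\theta h_0$ almost everywhere and have mean $h_0$, which is impossible if $\hat\theta<1$.
\end{proof}

Trenches are therefore necessary: along a maximizing sequence, a fraction $1-\hat\theta$ of the water concentrates on a set of vanishing length. We now show that~\eqref{eq:H} holds in every pond that is optically deep enough.

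\begin{theorem}\label{thm:P1}
Let $u_0,\kappa>0$, and let $\theta_0\in(0,1)$ satisfy $\theta_0b(0)\le1$. There exists $Y_0=Y_0(u_0,\kappa,\theta_0)$ such that, for every $Y\ge Y_0$, \eqref{eq:H} holds with some $\theta^\star$. Hence, if $Y\ge Y_0$ and $\hm\le\theta_0h_0$, the value of~\eqref{eq:P1} is given by~\eqref{eq:valP1} for all $L$ and $Q_0$, and is not attained.
\end{theorem}

\begin{proof}
For $\theta\le\theta_0$ we have $b_\theta\le1$, and so
\[
\frac f2\le m\le f,\qquad \frac{\theta fb}4\le\psi^2\le\theta fb,\qquad|\psi'|\le\frac32\psi .
\]
If $\ell\ge1$, it follows that $M(\lambda)\le BK$ for all $\lambda$, with $B:=18\int_0^\infty z^2fb\big/\int_0^1fb$. Both $\Lambda$ and $\varphi(1)=m(0)/m(\ell)$ tend to infinity with $\ell$, uniformly in $\theta\le\theta_0$. We can thus choose $\ell_0\ge1$ such that $\ell\ge\ell_0$ implies $\Lambda\ge\max\{1,4B\}$ and $\ln\varphi(1)>8B$.

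By~\eqref{eq:Fprime}, for $Y$ large,
\[
F'(\ell_0/Y)\ge\frac{Yf(\ell_0)}2-\int_0^\infty fb>0,\qquad
F'(\theta_0)\le Yf(\theta_0Y)-\frac14\int_0^1fb<0 .
\]
Let $\theta^\star$ be the largest zero of $F'$ in $(\ell_0/Y,\theta_0)$. Lemma~\ref{lem:deep} applies to every $\theta\in[\theta^\star,\theta_0]$, which proves the first line of~\eqref{eq:H}.

For $\theta=\theta^\star$ and $0<d<1$, we have $E(1-d)\le4BK(1-\sqrt{1-d})^2\le4BKd^2$. By log-concavity, $\varphi(d)\ge\varphi(1)^d>1+8Bd$. The right-hand side of~\eqref{eq:shallow} is therefore negative. Since $\Psi(0)=0<\Psi(1)$, this proves the second line.
\end{proof}

\subsection{Variable volume and areal productivity}

Let $Y=\Yo$ and $\theta_-:=\varepsilon_1\hm/Y$. We assume that $\theta_-<1$ and $F(1)>\rho Y$, which means that some flat pond has positive productivity. Define
\[
G(\theta):=\Big(1-\frac{\theta_-}\theta\Big)\big(F(\theta)-\rho Y\big),\qquad\theta_-<\theta\le1 .
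\]
The supremum of $\Pi$ over flat ponds is $G(1)$. Lemma~\ref{lem:lower}, with $h_0$ decreasing to $\hm/\theta$, shows that $\sup\Pi\ge G(\theta)$ for every $\theta$.

Conversely, assume~\eqref{eq:H} and let $h$ be admissible with $\hm\le\theta_0h_0$. Since $h_0\ge\hm/\hat\theta$ and $F(\hat\theta)\ge F(1)>\rho Y$, Lemma~\ref{lem:value} gives
\begin{equation}\label{eq:PiG}
\Pi(h)\le G(\hat\theta),\quad\text{with strict inequality if }\hat\theta<1 .
\end{equation}

\begin{theorem}\label{thm:P2}
Fix $u_0,\kappa,\varepsilon_1>0$ and $\hm\ge0$. If $\rho>0$ is small enough, the value of~\eqref{eq:P2} is
\begin{equation}\label{eq:valP2}
\sup\Pi=\max_{\theta_-<\theta\le1}G(\theta),
\end{equation}
and it is not attained. The gain factor over flat ponds satisfies
\[
\lim_{\rho\to0}\frac{\sup\Pi}{G(1)}
=\frac{\ln(1+u_0)}{\int_0^{u_0}\frac{\mathrm{d}u}{1+u+\kappa u^2}}
\ge\frac{2\sqrt\kappa}{\pi}\ln(1+u_0).
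\]
\end{theorem}

\begin{proof}
As $\rho\to0$, we have $Y\to\infty$ and $\rho Y\le u_0Ye^{-Y}\to0$. Hence $G(Y^{-1/2})\to\ln(1+u_0)$, and $\max G$ has the same limit. Likewise, $G(1)$ tends to the integral in the statement, which is at most $\pi/(2\sqrt\kappa)$.

Take $\theta_0$ as in Theorem~\ref{thm:P1}. Depths with $\hm\le\theta_0h_0$ satisfy $\Pi(h)<\max G$ by~\eqref{eq:PiG}. The other depths satisfy $h\ge\theta_0h_0$. For them, Lemma~\ref{lem:upper} and~\eqref{eq:H} at $\theta=\theta_0$ give
\[
\Pi(h)\le F(\theta_0)\le\int_0^\infty\frac{f}{1+\theta_0b}\D z<\ln(1+u_0).
\]
The last integral does not depend on $\rho$, so it is less than $\max G$ for small $\rho$.
\end{proof}

\section{Results for the reference parameters}\label{sec:ref}

The thresholds in Theorems~\ref{thm:P1} and~\ref{thm:P2} are not explicit. In this section we verify~\eqref{eq:H} directly for the parameters of~\cite{BLSS}, with $\theta_0=1$. The only numerical work is the evaluation of elementary functions at finitely many points.

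\subsection{Parameter setting}

The values used in~\cite{BLSS} are
\[
\begin{gathered}
k_r=6.8\cdot10^{-3}\ \mathrm{s^{-1}},\quad k_d=2.99\cdot10^{-4},\quad \tau=0.25\ \mathrm s,\quad\sigma=0.047\ \mathrm{m^2\,\mu mol^{-1}},\\
k=8.7\cdot10^{-6},\quad R=1.389\cdot10^{-7}\ \mathrm{s^{-1}},\quad I_s=2000\ \mathrm{\mu mol\,m^{-2}\,s^{-1}},\\
\varepsilon_1=10\ \mathrm{m^{-1}},\quad Q_0=0.04\ \mathrm{m^2\,s^{-1}},\quad g=9.81\ \mathrm{m\,s^{-2}},\quad L=100\ \mathrm m .
\end{gathered}
\]
They give $u_0=23.5$ and $\kappa=299/1700$. After rounding,
\[
Y=\Yo=8.67662,\quad\rho Y=0.03463,\quad b(0)=3.96453,\quad h_c=0.05464\ \mathrm m .
\]

Let $F_\infty:=\int_0^\infty m$, $K_\infty:=\int_0^\infty\psi^2$ and $A:=F_\infty-K_\infty=\int_0^\infty f(1-\bar C)^2$. With $\delta:=\sqrt{1-4c}$, integration in the variable $u$ gives
\[
F_\infty=\frac1\delta\ln\frac{2+(1+\delta)u_0}{2+(1-\delta)u_0},\qquad
K_\infty=\frac c{\delta^2}\Big(\frac{u_0(u_0+2)}{p(u_0)}-2F_\infty\Big),
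\]
\[
\Psi(\infty)=\ln(1+u_0)-4\bar C(0)\Big(1-\frac{\arctan\sqrt{u_0}}{\sqrt{u_0}}\Big)+\bar C(0)^2\Big(1-\frac{\ln(1+u_0)}{u_0}\Big).
\]
The formula for $F_\infty$, with $u(\ell)$ in place of $u_0$, gives $F_\infty-F$. Table~\ref{tab} lists the values that we need.

\begin{table}[ht]
\caption{Values of the closed formulas, rounded to four decimals.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\theta$ & $u(\ell)$ & $F$ & $K_\infty$ & $A$ & $\Psi(\infty)$\\
\hline
0.62 & 0.1083 & 2.1659 & 0.4905 & 1.7782 & 1.5939\\
0.64 & 0.0911 & 2.1659 & 0.4932 & 1.7599 & 1.5833\\
0.70 & 0.0541 & 2.1559 & 0.5002 & 1.7084 & 1.5545\\
0.80 & 0.0227 & 2.1187 & 0.5088 & 1.6324 & 1.5147\\
0.90 & 0.0095 & 2.0714 & 0.5146 & 1.5662 & 1.4826\\
1.00 & 0.0040 & 2.0224 & 0.5184 & 1.5080 & 1.4563\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Optimal values}

\begin{theorem}\label{thm:ref}
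For the above parameters and $Y=\Yo$, property~\eqref{eq:H} holds with $\theta_0=1$ and some $\theta^\star\in(0.62,0.64)$. Moreover:
\begin{enumerate}
\item For every $h_0>\hm$, the value of~\eqref{eq:P1} is given by~\eqref{eq:valP1} and is not attained. If $\hm\le0.62\,h_0$, then
\[
1.072<\frac{\sup\bar\mu}{\bar\mu_{\mathrm{flat}}}<1.073 .
\]
\item For $\hm=h_c$, the value of~\eqref{eq:P2} is given by~\eqref{eq:valP2} and is not attained. It exceeds the productivity of the best admissible flat pond by more than $3.6\%$.
\item For $\hm=0$, the value of~\eqref{eq:P2} is $F(\theta^\star)-\rho Y$ and is not attained.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $0.62\le\theta\le1$, so that $u(\ell)<0.1084$.

\emph{Step 1: a lower bound for $K$.} The function $\psi^2=cu^3/p(u)^2$ is jointly log-concave in $(z,\ln\theta)$. By Pr\'ekopa's theorem~\cite{Prekopa}, a marginal of a log-concave function is log-concave. So $K_\infty$ is log-concave in $\ln\theta$, and is at least the smaller of its values at $0.62$ and $1$. Since $K_\infty-K\le cu(\ell)^3/3<10^{-4}$, we get $K>0.49$.

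\emph{Step 2: location of $\theta^\star$.} At $\theta=0.62$, we have $\ell m(\ell)>0.52>K$, so $F'>0$. The function $\ell f(\ell)$ decreases in our range. It is less than $0.526$ at $\theta=0.62$ and less than $0.464$ at $\theta=0.64$. As $m\le f$, \eqref{eq:Fprime} gives
\begin{equation}\label{eq:signs}
F'<0.06\ \text{ on }[0.62,0.64],\qquad F'<0\ \text{ on }[0.64,1].
\end{equation}
Let $\theta^\star\in(0.62,0.64)$ be the largest zero of $F'$.

\emph{Step 3: depths larger than that of the shelf.} We check the assumptions of Lemma~\ref{lem:deep} for $\theta\in[\theta^\star,1]$. We have $F'\le0$ and $\Lambda\ge0.89\,\ell\ge7.7\,\theta>1$. Appendix~\ref{app:M} shows that
\begin{equation}\label{eq:Mbound}
M(1)\le0.294+0.625\,\theta .
\end{equation}
Hence $4M(1)\le1.176+2.5\,\theta<0.49\,(7.7\,\theta+1)<(\Lambda+1)K$.

Next, $\Psi(1)\ge A-u(\ell)$. The three quantities $A$, $u(\ell)$ and $\Psi(\infty)$ decrease with $\theta$, as their definitions show. In Table~\ref{tab}, each value of $A$ exceeds the sum $u(\ell)+\Psi(\infty)$ of the preceding row by more than $0.01$. Therefore $\Psi(\infty)<\Psi(1)$ on each of the five intervals. This proves the first line of~\eqref{eq:H}. The second line is proved in Appendix~\ref{app:shallow}.

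\emph{Step 4: conclusion.} Lemma~\ref{lem:value} gives the value of~\eqref{eq:P1}. By~\eqref{eq:signs}, $F(0.64)\le F(\theta^\star)\le F(0.62)+0.0012$. This places $(F(\theta^\star)-\rho Y)/(F(1)-\rho Y)$ between $1.072$ and $1.073$.

Since $\theta_0=1$, the bound~\eqref{eq:PiG} applies to every admissible depth, which proves~\eqref{eq:valP2}. For $\hm=0$, we always have $\hat\theta=\theta^\star$, and the third assertion follows. For $\hm=h_c$, we have $\theta_-=0.06297$, $G(0.7)>1.9303$ and $G(1)<1.8628$. Thus $\max G>1.036\,G(1)$, and~\eqref{eq:PiG} shows that no depth attains $\max G$.
\end{proof}

Numerically, for $\hm=h_c$ the function $G$ peaks near $\theta=0.71$. The optimal design then has a shelf at the critical depth and keeps about $29\%$ of the water in the trenches.

\begin{remark}
One trench of finite size already gives a gain. Take $h_0=0.1$~m, $\theta=0.64$, $a=0.03$ and $n=1$. The shelf is $6.6$~cm deep, so the flow is strictly subcritical. The trench is $3$~m long, with mean depth $1.2$~m. Here $t_2=0.612$, and Lemma~\ref{lem:lower} gives $P>2.069$. The net growth rate is more than $2.3\%$ above that of the flat pond with the same volume and biomass.
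\end{remark}

\begin{remark}
When $\varepsilon_1>0$, the compensation condition does not give the best biomass for a flat pond of prescribed depth~\cite{BL}. Correcting this does not close the gap. For any biomass, a flat pond with $h_0\ge h_c$ has scaled productivity at most
\[
\sup_{Y>0}\Big(1-\frac{\varepsilon_1h_c}Y\Big)(F_\infty-\rho Y)=\Big(\sqrt{F_\infty}-\sqrt{\rho\varepsilon_1h_c}\Big)^2<1.9<G(0.7),
\]
where $F_\infty$ is taken at $\theta=1$.
\end{remark}

\begin{remark}\label{rem:Nz}
The improvement persists with the $N_z=40$ layers used in~\cite{BLSS}. The proof of Lemma~\ref{lem:lower} works layer by layer, and in the limit it replaces $F(\theta)$ by the midpoint sum for $\int_0^\ell m$. Since $|m''|\le m\le1$, the error is at most $\ell^3/(24N_z^2)$. This is less than $0.006$ for $\theta=0.7$ and less than $0.018$ for the flat pond. Hence, for $\hm=h_c$, the best flat pond is still beaten by more than $2\%$ in the semi-discrete version of~\eqref{eq:P2}. Our upper bounds concern only the continuous water column.
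\end{remark}

\section{Conclusions and future works}

In the periodic laminar model of~\cite{BLSS}, and in the optically deep regimes treated above, the best use of the topography is to separate a lit shelf from a dark reservoir. The optimal value is given by the integral~\eqref{eq:F}. It does not depend on the length of the pond, and it depends on the discharge only through the least allowed depth.

The upper bounds hold for all admissible bottoms, including gentle ones. Approaching them requires steep trenches, in which a real flow would separate and the shallow water approximation would fail. The exact values are thus limits of the model, and we do not claim that they can be reached in practice. It remains to find the optimum under a bound on the depth or the slope, and to determine the full range of optical depths in which~\eqref{eq:valP1} holds.

\appendix

\section{A bound on the weighted integral}\label{app:M}

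We prove~\eqref{eq:Mbound} for the reference parameters and $0.62\le\theta\le1$. By~\eqref{eq:psi},
\[
M(1)=\int_0^\infty z^2\omega\D z,\qquad\omega:=\frac{fb_\theta\chi^2}{4(1+b_\theta)^3}.
\]
Note that $b_\theta\le4e^{-z}$ and $c>0.1$. We split the integral into three parts.

\emph{The range $z\le2.6$.} Where $\chi\ge0$, the inequality of arithmetic and geometric means, applied to $4f,\chi,\chi$, gives $f\chi^2\le\frac2{27}(3-b_\theta)^3$. On $[0,3]$, the function $x(3-x)^3/(1+x)^3$ is maximal at $x=\sqrt{28}-5$, where it is less than $2.7$. Hence $\omega\le1/20$.

Where $\chi<0$, we have $|\chi|\le b_\theta-1$, so that
\[
\omega\le\frac{b_\theta(b_\theta-1)^2}{4(1+b_\theta)^3}.
\]
This expression increases with $b_\theta\ge1$. It is at most $0.072$ since $b_\theta\le4$. It is less than $1/20$ when $b_\theta\le3$, and in particular when $z\ge0.3$. Therefore
\[
\int_0^{2.6}z^2\omega\D z\le\frac{2.6^3}{60}+0.022\cdot\frac{0.3^3}3<0.294 .
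\]

\emph{The range $2.6\le z\le3.4$.} For $z\ge2.6$, we have $0\le\chi\le3-2f$. Since $fb_\theta=cuf^2$,
\begin{equation}\label{eq:omega}
\omega\le\frac{cu}4\,\frac{\big(f(3-2f)\big)^2}{(1+b_\theta)^3},\qquad
f(3-2f)=\frac{u(3+u)}{(1+u)^2}=1+\frac{u-1}{(1+u)^2}.
\end{equation}
The polynomial $u^3+u^2-10u+10$ is positive for $u\ge0$. As $c>0.1$, this gives $f(3-2f)\le1+b_\theta$, and thus $\omega\le cu/4$. The contribution of this range is at most
\[
\frac{cu_0}4\big(13.96\,e^{-2.6}-20.36\,e^{-3.4}\big)<2.1\,c .
\]

\emph{The range $z\ge3.4$.} The function $u(3+u)^2/(1+u)^4$ is maximal at $u=2\sqrt3-3$, where it is less than $1.216$. By~\eqref{eq:omega}, $\omega\le0.304\,cu^2$. The contribution of this range is at most
\[
0.304\,cu_0^2\cdot7.73\,e^{-6.8}<1.45\,c .
\]
Since $3.55\,\kappa<0.625$, the three estimates add up to~\eqref{eq:Mbound}.

\section{Depths smaller than that of the shelf}\label{app:shallow}

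We prove the second line of~\eqref{eq:H} for the reference parameters. At $\theta=\theta^\star\in(0.62,0.64)$, we know that
\[
\begin{gathered}
5.379<\ell<5.554,\qquad 0.091<u(\ell)<0.1084,\qquad c<0.1126,\\
b_\theta(0)<2.54,\qquad K>0.49,\qquad M(1)<0.7 .
\end{gathered}
\]

\emph{The range $0<r\le1/2$.} We have $q(z,z/r)\le f(z)(1-\bar C(z/r))^2$. The first factor decreases in $z$ and the second increases. Chebyshev's integral inequality and the bound $(1-\bar C)^2\le1-\bar C-\psi^2$ give
\[
\Psi(r)\le\Big(\int_0^{\ell/2}f\D z\Big)\Big(1-\frac1\ell\int_0^\ell\bar C\D z-\frac K\ell\Big).
\]
Since $u(\ell/2)=\sqrt{u_0u(\ell)}>1.46$, the first factor is less than $\ln(24.5/2.46)<2.3$. The integral
\[
\int_0^\ell\bar C\D z=\frac12\ln\frac{p(u_0)}{p(u(\ell))}-\frac{F(\theta)}2
\]
increases with $\theta$ and exceeds $1.08$ at $\theta=0.62$. So the second factor is less than $0.718$, and $\Psi(r)<1.652$. On the other hand, using the value of $A$ at $0.64$,
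\[
\Psi(1)\ge A-\ln(1+u(\ell))>1.7598-\ln1.1084>1.656 .
\]

\emph{The range $r=1-d$ with $0<d\le1/2$.} The function $b$ is convex, because $b''=\big((2-f)^2-f(1-f)\big)b$. Hence $M$ is convex. As $M(0)\le(1+b_\theta(0))M(1)$, we get $M(\lambda)\le0.7\,(1+2.54(1-\lambda))$ on $[0,1]$. We also have $-\ln(1-d)\le d(1+0.78\,d)$ in our range. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:Ebound}
\begin{aligned}
E(1-d)&\le\int_{1-d}^1\frac{\mathrm{d}\lambda}\lambda\int_{1-d}^1M(\lambda)\D\lambda\\
&\le0.7\,d^2(1+0.78\,d)(1+1.27\,d)\le0.7\,d^2+1.8\,d^3 .
\end{aligned}
\end{equation}

We next bound $\varphi$ from below. With $u=u(\ell)$,
\[
\frac1{\varphi(d)}=\frac{e^{-d\ell}+u+cu^2e^{d\ell}}{p(u)}\le\frac{e^{-d\ell}+u}{1+u}+cu^2e^{d\ell}.
\]
The above bounds on $\ell$, $u$ and $c$ yield $\varphi(1/4)>2.95$ and $\varphi(1/2)>5.5$. By log-concavity, for $0\le x\le1/4$,
\[
\begin{aligned}
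\varphi(x)&\ge e^{4.3x}\ge1+4.3\,x+9.2\,x^2,\\
\varphi(\tfrac14+x)&\ge2.95\,e^{2.49x}\ge2.95+7.3\,x+9.1\,x^2 .
\end{aligned}
\]
These two bounds imply $\varphi(d)\ge1+2.9\,d+11.1\,d^2$ on $[0,1/2]$. Indeed, the respective differences are at least $1.4\,x-1.9\,x^2$ and $0.53-1.15\,x-2x^2$, which are nonnegative on $[0,1/4]$. It follows that
\[
K\int_0^d(\varphi-1)\ge0.49\,(1.45\,d^2+3.7\,d^3)>0.7\,d^2+1.8\,d^3 .
\]
Together with~\eqref{eq:shallow} and~\eqref{eq:Ebound}, this gives $\Psi(1-d)<\Psi(1)$ and completes the proof of Theorem~\ref{thm:ref}.

\end{document}
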